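# Tight Bounds on Re-Evaluating Abandoned Configurations in Hyperparameter Optimization with Geometric Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Sampling algorithm of Huang et al. (2020) multiplies the evaluation budget by $\eta$ from round to round, as Successive Halving does, but it may return to a configuration that it has passed over. We determine how much any policy can gain from this freedom when identifying the best of $K$ configurations with confidence $1-\delta$. We assume Gaussian evaluations with known variance inversely proportional to the budget, a fixed $\eta>1$, and large $K$. Cost is measured in units of $H$, the sum of the inverse squared gaps.

For unknown gaps in $[1/K,1]$ and $\delta=1/\log K$, the optimal worst-case cost with probability $1-\delta$ is asymptotic to $2\eta\log\eta\cdot\log K/\log\log K$ with re-evaluation, and to $2\eta\log K$ without it. For gaps in $[e^{-S},1]$ with $\log K\le S\le K$ and fixed $\delta\le1/50$, the optimal worst-case expected cost has order $\min\{S,\sqrt K\}$ with re-evaluation, and order $S$ without it. The lower bounds hold for every comparison rule, and two explicit algorithms attain them.

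## 1 Introduction

Evaluating a hyperparameter configuration means training a model, so multi-fidelity methods begin with cheap, noisy evaluations and raise the budget geometrically. Successive Halving (SH) keeps a shrinking set of configurations as the budget grows (Karnin et al., 2013; Jamieson and Talwalkar, 2016). A good configuration that is unlucky in an early round is lost permanently.

Huang et al. (2020) proposed Sub-Sampling (SS) and Modified Sub-Sampling (MSS) to remove this weakness. Both keep the geometric budgets, but a configuration that has sat out some rounds can be evaluated again. The authors attribute their improved accuracy in selecting the best configuration partly to this second chance. Their theory concerns cumulative regret and does not measure its value.

In SS and MSS, a returning configuration is evaluated with the budget of the *current* round. A second chance that comes $t$ rounds late is therefore $\eta^t$ times as expensive. In this paper we ask how far these algorithms can be improved if this budget rule is kept and everything else may change.

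We use the Gaussian model of the synthetic experiments of Huang et al. (2020), with fixed $\eta$ and large $K$. The policy is not told the gaps $\Delta_k$ between the configurations and the best one. Table 1 shows three cases of our results.

**Table 1.** Optimal worst-case cost divided by $H=\sum_{k\ne *}\Delta_k^{-2}$. The last two columns are proved here.

| Criterion | Gaps | Unrestricted budgets (known) | Geometric budgets, re-evaluation | Geometric budgets, no re-evaluation |
|---|---|---|---|---|
| High probability, $\delta=1/\log K$ | $[1/K,1]$ | $O(\log\log K)$ | $\sim 2\eta\log\eta\,\frac{\log K}{\log\log K}$ | $\sim2\eta\log K$ |
| Expectation, $\delta=1/50$ | $[1/K,1]$ | $O(\log\log K)$ | $\Theta(\log K)$ | $\Theta(\log K)$ |
| Expectation, $\delta=1/50$ | $[e^{-K},1]$ | $O(\log K)$ | $\Theta(\sqrt K)$ | $\Theta(K)$ |

Thus re-evaluation can beat every elimination policy by an unbounded factor. However, in all three cases an unbounded loss remains that no better measure of the "potential" of a configuration can remove.

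## 2 Related Work

This section reviews the closest methods and the ideas that we borrow from them.

### 2.1 Successive Halving and Sub-Sampling

SH is the inner loop of HyperBand (Li et al., 2018) and BOHB (Falkner et al., 2018). The BOSS algorithm of Huang et al. (2020) replaces it with SS, whose comparison rule is due to Chan (2020). Chan proved asymptotically optimal regret in one-parameter exponential families, and Baudry et al. (2020) did so for other sub-sampling schemes. These analyses count pulls and do not charge for growing budgets.

We do not use Theorem 1 of Huang et al. (2020), which cannot hold for all unequal dispersions as stated. It would make SS uniformly good over all normal distributions, with regret constant $2$ for two arms with unit gap and unit variances. The lower bound of Burnetas and Katehakis (1996) for that instance is $2/\log2$.

### 2.2 Best-Arm Identification with Unrestricted Budgets

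Order $H\log(1/\delta)$ samples are necessary (Mannor and Tsitsiklis, 2004). For gaps in $[e^{-S},1]$, order $H\log(S/\delta)$ samples suffice with high probability (Karnin et al., 2013; Jamieson et al., 2014) and in expectation (Chen and Li, 2015). Finer instance-wise results are given by Yao et al. (2026). Other work limits the number of rounds (Agarwal et al., 2017; Jin et al., 2019; Tao et al., 2019). None of these models requires a common and geometrically increasing sample size.

Our first algorithm borrows three devices. The shortlists come from Median Elimination (Even-Dar et al., 2006), and the comparison with a nearly best arm comes from Karnin et al. (2013). The union bound over arms is placed on only one side of the comparison, as in Simchowitz et al. (2017).

### 2.3 Limitations of Elimination

If the target accuracy is given in advance, elimination needs no factor $\log K$ (Even-Dar et al., 2006; Hassidim et al., 2020). Non-adaptive sampling does need it (Jamieson et al., 2013). For unknown gaps in $[1/K,1]$, Successive Elimination with geometric budgets costs $O(H\log(K/\delta))$ with high probability. This is the best earlier guarantee that we know within our model.

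Balagopalan et al. (2025) showed that Successive Elimination may discard the best arm and then compare two tied arms forever. Our bound on expected cost starts from this example. Their result concerns particular algorithms, and their remedies restart from small sample sizes. Ours concerns every policy that cannot restart.

## 3 Multi-Armed Bandit Problem with Geometric Budgets

Let $\mathcal I=\{1,\dots,K\}$ index the configurations, with mean losses $\mu_k$. The best configuration $*$ is unique, and $\Delta_k=\mu_k-\mu_*$. Let $\mathcal M_S$ be the set of instances with $e^{-S}\le\Delta_k\le1$ for all $k\ne*$. On this set $H\ge K-1$. Logarithms are natural, and throughout
$$L=\log K,\qquad \ell=\log(1/\delta).$$

Fix $\eta>1$. Round $r=0,1,\dots$ has budget $b_r=\eta^r$. With $B_r=b_0+\dots+b_r$, we have
$$B_r=1+\eta B_{r-1},\qquad B_{r-1}\le b_r/(\eta-1).$$
Evaluating $k$ in round $r$ costs $b_r$ and reveals
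$$Y_r^{(k)}=\mu_k+Z_r^{(k)}/\sqrt{b_r},$$
where the $Z_r^{(k)}$ are independent standard normal variables.

A **geometric policy** evaluates a set $A_r\subseteq\mathcal I$ in round $r$. This set may be empty, and it depends on the earlier observations and an independent random seed. After any round, the policy may stop and name a configuration. Its cost through round $r$ is $T_r=\sum_{t\le r}|A_t|b_t$, and its total cost is $T$. An **elimination policy** is a geometric policy with $A_0\supseteq A_1\supseteq\cdots$.

With the minimum budget as the unit, a run of SS or MSS with any stopping rule is a geometric policy. A run of SH is an elimination policy. A sequence of brackets that resets the budget lies outside both classes.

We use two criteria. Policies may know $K,\delta,\eta$ and $S$.

- The **high-probability overhead** $\rho_{\rm P}$ is the infimum of $\rho$ for which some geometric policy satisfies $P(\text{it names }*\text{ and }T\le\rho H)\ge1-\delta$ on every instance in $\mathcal M_L$.
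- The **expected overhead** $\rho_{\rm E}$ is the infimum of $\rho$ for which some geometric policy satisfies $P(\text{it names }*)\ge1-\delta$ and $\mathbb ET\le\rho H$ on every instance in $\mathcal M_S$.

Restricting to elimination policies defines $\rho_{\rm P}^{\rm elim}$ and $\rho_{\rm E}^{\rm elim}$.

## 4 Proposed Policies for Re-Evaluation

In this section we give one policy for each criterion. Ties are broken by index.

### 4.1 Staggered Evaluation

The first policy schedules each active configuration once every $d$ rounds. A few promising configurations are shortlisted and evaluated in every round for a while. They supply an upper confidence bound on $\mu_*$, against which the older observations of the others are tested.

**Algorithm 1: Staggered Evaluation**

**Input:** period $d\ge1$; pooling length $h\ge1$; level $a$. Put $m=d+h$.

Draw independent uniform phases $g_k\in\{0,\dots,d-1\}$. Set $\mathcal I_0=\mathcal I$ and $F_t=\varnothing$ for $t<0$. For $r=0,1,\dots$:

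1. Let $G_r=\{k\in\mathcal I_r:r\equiv g_k \bmod d\}$ be the *scheduled* set. Evaluate $A_r=G_r\cup F_{r-1}\cup\dots\cup F_{r-m+1}$.
2. Let the shortlist $F_r$ consist of the $\lceil e^{-a/2}|G_r|\rceil$ members of $G_r$ with the smallest $Y_r^{(k)}$.
3. If $r<m$, set $\mathcal I_{r+1}=\mathcal I_r$ and go to the next round.
4. Put $V_r=F_{r-h}\cup\dots\cup F_{r-m+1}$ and $n_r=B_r-B_{r-h}$. Compute
$$\bar Y_r^{(j)}=\frac1{n_r}\sum_{t=r-h+1}^rb_tY_t^{(j)},\qquad U_r=\min_{j\in V_r}\bar Y_r^{(j)}+\sqrt{\frac{2(\log|V_r|+a)}{n_r}},$$
with $U_r=\infty$ if $V_r$ is empty.
5. Let $X_r^{(k)}$ be the latest scheduled observation of $k$, and $\gamma_r=\sqrt{2a/b_{r-m}}$. Set
$$\mathcal I_{r+1}=\{k\in\mathcal I_r:X_r^{(k)}-\gamma_r\le U_r\}.$$
6. If $|\mathcal I_{r+1}|\le1$, stop and name its member, or any configuration if it is empty.

Every member of $V_r$ has been evaluated in all the rounds used in step 4. For $d=1$ the sets $A_r$ are nested, so the algorithm is then an elimination policy.

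### 4.2 Audited Elimination

To control expected cost, a policy must recover quickly from a rare wrong elimination. The second policy does so by auditing blocks of configurations. It audits when the leader changes, which happens often during a near tie and rarely afterwards.

**Algorithm 2: Audited Elimination**

**Input:** integer $D\ge\sqrt K$; level $a$. Put $\beta_r=\sqrt{2a/b_r}$.

Split $\mathcal I$ into $D$ possibly empty blocks of size at most $D$. Split the rounds into epochs of $12D$ consecutive rounds. All blocks become *pending* at the start of each epoch. Set $\mathcal I_0=\mathcal I$. For $r=0,1,\dots$:

1. An audit is due if $r$ is among the last $D$ rounds of its epoch, or if $r\ge2$ and $\zeta_{r-1}\ne\zeta_{r-2}$.
2. Evaluate $\mathcal I_r$. If an audit is due and a block is pending, include the first pending block in this round. It is then no longer pending.
3. Let the leader $\zeta_r$ minimize $Y_r^{(k)}$ over $\mathcal I_r$. Set $\mathcal I_{r+1}=\{k\in\mathcal I_r:Y_r^{(k)}\le Y_r^{(\zeta_r)}+3\beta_r\}$.
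4. If $\mathcal I_{r+1}$ is a singleton, stop and name its member.
5. Give each $k\in\mathcal I$ the interval $Y_t^{(k)}\pm\beta_t$, where $t$ is the round of its latest evaluation. If one interval lies strictly below all the others, stop and name its configuration.

## 5 Theoretical Results

We now state the optimal overheads. The symbol $\asymp$ hides positive constants depending only on $\eta$, and $K_0$ depends only on $\eta$. The proofs are in the Appendix.

**Theorem 1.** *Let $K\ge K_0$ and $0<\delta\le1/\log K$. For gaps in $[1/K,1]$,*
$$\rho_{\rm P}\asymp\ell+\frac{L}{\log(2+L/\ell)},\qquad \rho_{\rm P}^{\rm elim}\asymp\ell+L.$$
*If moreover $K\to\infty$ with $\ell=o(L)$, then*
$$\rho_{\rm P}=(2\eta\log\eta+o(1))\frac{L}{\log(L/\ell)},\qquad\rho_{\rm P}^{\rm elim}=(2\eta+o(1))L.$$

The lower bounds use only instances in which all gaps equal some $\Delta$. They hold even if the stopping rule and the answer, though not the sets $A_r$, may depend on $\Delta$. Hence they also apply when a user who knows $\Delta$ decides when to halt SS.

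The rate comes from two thresholds. Until $B_r$ is about $2L/\Delta^2$, the data look as if all configurations were equal, so the policy cannot locate $\Delta$. Yet it must evaluate almost every configuration with a budget of order at least $\ell/\Delta^2$. Only about $\log_\eta(L/\ell)$ rounds separate these thresholds. The policy must therefore visit almost all configurations in a window of that length, without knowing where the window lies.

**Theorem 2.** *Let $K\ge K_0$, $0<\delta\le1/50$ and $\log K\le S\le K$. For gaps in $[e^{-S},1]$,*
$$\rho_{\rm E}\asymp\ell+\min\{S,\sqrt K\},\qquad\rho_{\rm E}^{\rm elim}\asymp\ell+S.$$

The square root has a different source. A policy with overhead $\rho$ overlooks the best configuration with probability at least $e^{-O(\rho)}$. While it compares two tied runners-up, it can afford only $O(\rho)$ evaluations per round. Recovery then takes order $K/\rho$ rounds, during which the budget grows by a factor $e^{\Omega(K/\rho)}$. The two exponents balance at $\rho\asymp\sqrt K$.

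Dividing the overheads gives the value of re-evaluation.

**Corollary 3.** *Under the assumptions of Theorem 1, $\rho_{\rm P}^{\rm elim}/\rho_{\rm P}=O(\log\log K)$. For $\delta=1/\log K$, this ratio is asymptotic to $\log_\eta\log K$. Under the assumptions of Theorem 2 with $\delta=1/50$, $\rho_{\rm E}^{\rm elim}/\rho_{\rm E}\asymp\max\{1,S/\sqrt K\}$.*

The lower bounds on $\rho_{\rm P}$ and $\rho_{\rm E}$ also cover adaptively chosen budgets, up to a factor $\eta$. Suppose that each round has one common budget, at least $1$ and at least $\eta$ times the previous one. Rounding these budgets up to powers of $\eta$ gives distinct rounds of our model. Adding independent noise then reproduces the original observations.

## 6 Conclusions

We have determined what re-evaluation can achieve under the budget rule of SS and MSS in a Gaussian model. With gaps in $[1/K,1]$ and $\delta\le1/\log K$, it saves at most a factor of order $\log\log K$ in high-probability cost. This saving is attained at $\delta=1/\log K$. In expected cost with fixed $\delta\le1/50$, it saves more than a constant only when $S$ is much larger than $\sqrt K$. Larger improvements require changing the budget rule, for example by letting a returning configuration resume at its own previous budget.

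Our algorithms are designed to match the lower bounds for large $K$ and have not been tuned for practice. We have not shown that SS or MSS attains these bounds. The high-probability overhead for fixed $\delta$ remains open.

---

# Appendix

We regard the whole array $(Y_r^{(k)})$ and the seed as drawn in advance. Positive constants $c,C$ depend only on $\eta$ and, where it appears, on $\varepsilon\in(0,1/4]$. We use $P(Z>\sqrt{2x})\le e^{-x}$ for standard normal $Z$.

Two standard facts will be needed. Let $P,P'$ be instances that differ only in $\mu_i$, by $\Delta$.

First, suppose an event $E$ depends on the entries $Y_r^{(i)}$ only through $r\le s$. The likelihood ratio of those entries has second moment $e^{\Delta^2B_s}$, so Cauchy–Schwarz gives
$$P(E)^2\le e^{\Delta^2B_s}P'(E).\tag{1}$$

Second, let $N_i$ be the total budget spent on $i$. The Kullback–Leibler divergence between the laws of the run is $\Delta^2\mathbb E_PN_i/2$ (see Kaufmann et al., 2016, Lemma 1). By data processing, it is at least $P(E)\log(1/P'(E))-\log2$ for any event $E$ determined by the run. Thus $P(E)\ge1/2$ and $P'(E)\le\delta$ imply
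$$\Delta^2\,\mathbb E_PN_i\ge\ell-2\log2.\tag{2}$$

## Proof of Theorem 1

Take $K\ge16$, so that $\ell\ge\log L\ge1$.

### Lower bounds

Let $P_0$ be the instance with all means zero. For a given $\Delta\in[1/K,1]$, let $P_i$ have $\mu_i=-\Delta$ and all other means zero, so $H=(K-1)/\Delta^2$. Suppose a policy has overhead $\rho$ on all the instances $P_i$.

We allow its stopping round $\kappa$ and its answer to depend on $\Delta$. The sets $A_r$ are defined for all $r$ by a rule that does not depend on $\Delta$. For an ordinary policy, put $A_r=\varnothing$ after it stops.

For each $\Delta$, the *truncated run* follows the policy until $\kappa$, but ends without an answer just before any round that would raise the cost above $\rho H$. Under $P_i$ it names $i$ with probability at least $1-\delta$.

Take $\Delta=1$ first. Under $P_0$, at least $K-1$ configurations are each named by the truncated run with probability at most $1/2$. One of them, say $i$, receives expected budget at most $\rho$. Applying (2) to the event that $i$ is not named gives $\rho\ge\ell-2\log2$. This settles the case $\ell>L$.

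Assume now that $\ell\le L$. Let $s$ be the first round with $B_s\ge2L$, and put
$$w=\max\Big\{1,\Big\lceil\log_\eta\frac{2L}{(\eta-1)\varepsilon\ell}\Big\rceil\Big\},\qquad\lambda=\frac{\rho}{2(1-\varepsilon)^2L},\qquad\theta=K^{-\varepsilon^2}.$$
Then $w\le C\log L$ and $B_{s+w}\le CL^2$. Consequently every gap chosen below lies in $[1/K,1]$ for large $K$.

**Step 1: the policy must spend little under $P_0$.** We claim that, for $s<r\le s+w$,
$$P_0(T_r>\lambda KB_{r-1})\le\delta+4\sqrt\theta.\tag{3}$$
We use the truncated second moment method of sparse detection (Ingster, 1997). Put $x=(1-\varepsilon)\sqrt{2L}$ and $\Delta=x/\sqrt{B_{r-1}}$. On the entries of rounds before $r$, the likelihood ratio of $P_i$ to $P_0$ is
$$W_i=e^{x\xi_i-x^2/2},\qquad \xi_i=-B_{r-1}^{-1/2}\sum_{t<r}b_tY_t^{(i)}.$$
The $\xi_i$ are independent standard normal variables under $P_0$, and $\xi_i$ has mean $x$ under $P_i$. The variables $W_i'=W_i\mathbb 1\{\xi_i\le\sqrt{2L}\}$ therefore satisfy
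$$W_i'\le K\theta,\qquad\mathbb E_0(W_i-W_i')\le\theta,\qquad\operatorname{Var}_0\Big(\frac1K\sum_iW_i'\Big)\le\theta.$$
The cost $T_r$ is determined before round $r$, and $\mathbb E_0W_i'\le1$. Hence
$$\frac1K\sum_iP_i(T_r\le\rho H)\le P_0(T_r\le\rho H)+\sqrt\theta+\theta.$$
The events of naming different configurations are disjoint, so also
$$\frac1K\sum_iP_i(\kappa<r,\ i\text{ is named})\le2\theta.$$
Success under $P_i$ implies one of the two events on the left. Adding the inequalities and using $\rho H\le\lambda KB_{r-1}$ proves (3).

**Step 2: almost all configurations must be evaluated after round $s$.** Now take $\Delta^2=\ell/(2B_s)$. Let $E_i$ be the event that the truncated run neither names $i$ nor evaluates it after round $s$. Changing the entries $Y_r^{(i)}$ with $r>s$ does not affect this event. Since $P_i(E_i)\le\delta$, inequality (1) gives $P_0(E_i)\le\delta^{1/4}$.

Let $N$ be the number of distinct configurations evaluated by the truncated run after round $s$. At most one configuration is named, so
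$$\mathbb E_0N\ge K(1-\delta^{1/4})-1.\tag{4}$$

**Step 3: geometric policies.** Suppose $\rho\le L$. The number of evaluations in the truncated run after round $s+w$ is at most
$$\frac{\rho H}{b_{s+w+1}}\le\frac{2\rho K\eta^{-w}}{(\eta-1)\ell}\le\varepsilon K.$$
By (3), outside an event of $P_0$-probability $w(\delta+4\sqrt\theta)$, we have $T_r/b_r\le\lambda K/(\eta-1)$ for all $s<r\le s+w$. Summation by parts then gives
$$\sum_{r=s+1}^{s+w}|A_r|=\sum_{r=s+1}^{s+w}\frac{T_r-T_{r-1}}{b_r}\le\Big(1-\frac1\eta\Big)\sum_{r=s+1}^{s+w-1}\frac{T_r}{b_r}+\frac{T_{s+w}}{b_{s+w}}\le\lambda K\Big(\frac w\eta+\frac1{\eta-1}\Big).$$
The exceptional probability tends to zero because $\delta\le1/L$. Since $N\le K$, comparison with (4) yields $1-2\varepsilon\le\lambda(w/\eta+1/(\eta-1))$ for large $K$. In all cases, therefore,
$$\rho\ge\min\Big\{L,\ \frac{2\eta(1-\varepsilon)^2(1-2\varepsilon)L}{\log_\eta(L/\ell)+C}\Big\}.\tag{5}$$

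**Step 4: elimination policies.** Here $N\le|A_{s+1}|$. By (4) and Markov's inequality, $P_0(|A_{s+1}|\ge(1-\varepsilon)K)\to1$. Together with (3), this shows that with positive probability
$$\lambda KB_s\ge T_{s+1}\ge|A_{s+1}|B_{s+1}\ge(1-\varepsilon)K\eta B_s.$$
Thus $\rho\ge2\eta(1-\varepsilon)^3L$.

For $\ell\le L$ we have $\ell\le CL/\log(2+L/\ell)$. Taking $\varepsilon=1/4$ in (5) and Step 4 gives the two orders. Letting $K\to\infty$ and then $\varepsilon\to0$ gives the two constants.

### Upper bounds

Let $h$ be the smallest positive integer with $(1-\eta^{-h})^{-1}\le1+\varepsilon$. Since $B_{r-h}\le\eta^{-h}B_r$, we have $B_r\le(1+\varepsilon)n_r$. Put $a=\alpha(\ell+d)$, where $\alpha\ge1$ will be chosen in terms of $\eta$ and $\varepsilon$.

We show that, for every $d\ge1$, with probability at least $1-\delta$, Algorithm 1 names $*$ and
$$T\le H\Big(2\eta(1+\varepsilon)^4\frac Ld+Cda\eta^d\Big).\tag{6}$$
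Until (6) is proved, the constants $C$ do not depend on $\alpha$.

**Step 1: a good event.** For $k\ne*$, let $R_k$ be the first $r\ge m$ with $b_{r-m}\Delta_k^2>98(L+a)$. Then
$$b_{R_k}\le C(L+a)\eta^d\Delta_k^{-2},\qquad R:=\max_kR_k\le C(L+a).$$
Call $k$ *lucky in round $t$* if $Z_t^{(k)}<-\sqrt{2a}$. Let $\tau=2(1+\varepsilon)^2L+C_1a\eta^d$, with the constant $C_1$ of (9) below, and define
$$\chi_k=\sum_{r\ge1}b_r\,\mathbb 1\{r\equiv g_k \bmod d,\ b_r\le H,\ \Delta_k^2B_{r-1}\le\tau\}.$$
Consider the following conditions. The first three are required in every round $r\le R$ that is performed.

- **(a)** $Z_r^{(*)}\le\sqrt{2a}$, and $Z_r^{(k)}\ge-\sqrt{2(L+a)}$ for all $k$.
- **(b)** If $G_r\ne\varnothing$, fewer than $e^{-a/2}|G_r|$ of its members are lucky in round $r$.
- **(c)** For $r\ge m$, every $j\in V_r$ has $\bar Y_r^{(j)}\ge\mu_j-\sqrt{2(\log|V_r|+a)/n_r}$. The member of $V_r$ with the smallest mean has $\bar Y_r^{(j)}\le\mu_j+\sqrt{2a/n_r}$.
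- **(d)** $\eta^d\sum_{k\ne*}\sum_{t\le R_k}b_t\mathbb 1\{k\text{ is lucky in round }t\}\le H$.
- **(e)** $\sum_{k\ne*}\chi_k\le(1+\varepsilon)\eta\tau H/d+CaH$.

Conditions (a) and (c) each fail with probability at most $2(R+1)e^{-a}$. For (c), note that $V_r$ is determined before the pooled observations are drawn. By Markov's inequality, (b) fails with probability at most $(R+1)e^{-a/2}$, and (d) fails with probability at most $C(L+a)\eta^{2d}e^{-a}$.

The $\chi_k$ are independent and lie in $[0,CH]$. Since $b_1+\dots+b_r=\eta B_{r-1}$, they satisfy $\mathbb E\chi_k\le\eta\tau/(d\Delta_k^2)$. By Bernstein's inequality, (e) fails with probability at most $e^{-a}$.

The total failure probability is at most $C(L+a)\eta^{2d}e^{-a/2}$. As $L\le e^\ell$, this is at most $\delta$ for large $\alpha$. We assume (a)–(e) from now on.

**Step 2: correctness.** By (c), $U_r\ge\mu_*$. By (a), $X_r^{(*)}\le\mu_*+\gamma_r$. Hence $*$ is never removed.

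For $r\ge m$, the configuration $*$ is scheduled in some round $t\in[r-m+1,r-h]$. If $*\notin F_t$, then by (b) the set $F_t$ contains a configuration $j$ that is not lucky in round $t$, and
$$\mu_j-\gamma_r\le Y_t^{(j)}\le Y_t^{(*)}\le\mu_*+\gamma_r.$$
In either case $V_r$ has a member with mean at most $\mu_*+2\gamma_r$. Using (c) and $n_r\ge b_r$, we obtain
$$U_r\le\mu_*+\sqrt{2\log|V_r|/n_r}+4\gamma_r.\tag{7}$$

Suppose $k$ is still active in round $r=R_k$, and put $y=\sqrt{2(L+a)/b_{r-m}}$. Then $U_r\le\mu_*+5y$, while $X_r^{(k)}-\gamma_r\ge\mu_k-2y$ and $\Delta_k>7y$. So $k$ is removed. The algorithm thus names $*$ by round $R$, and
$$|\mathcal I_t|\le1+\sum_{k\ne*}b_{R_k}/b_t\le1+C(L+a)\eta^dH/b_t.\tag{8}$$

**Step 3: how long configurations stay active.** Let $r>m$ and $k\in\mathcal I_r\setminus\{*\}$. Let $t\in[r-d,r-1]$ be the last scheduled round of $k$ before $r$. If $k$ was lucky in round $t$, then (d) gives $b_r\le\eta^db_t\le H$.

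Otherwise, (7) and the test in round $r-1$ give
$$\Delta_k\le\sqrt{2\log|V_{r-1}|/n_{r-1}}+6\gamma_{r-1}.$$
Square this using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. Since $B_{r-1}\gamma_{r-1}^2\le Ca\eta^d$, we get
$$\Delta_k^2B_{r-1}\le2(1+\varepsilon)^2\log|V_{r-1}|+C_1a\eta^d\le\tau.\tag{9}$$

If $b_r>H$, the lucky case is impossible. Moreover $V_{r-1}\subseteq\mathcal I_{r-m}$, so (8) gives $|V_{r-1}|\le C(L+a)\eta^{2d}$ and hence $\log|V_{r-1}|\le Ca$. Therefore
$$b_r>H\quad\Longrightarrow\quad\Delta_k^2B_{r-1}\le Ca\eta^d.\tag{10}$$

The last round $\kappa$ begins with an active suboptimal configuration. Either $\kappa=m$, or $b_\kappa\le H$, or (10) applies. In each case $B_\kappa\le Ca\eta^dH$.

**Step 4: cost.** Let $M=\sum_{r\le\kappa}|G_r|b_r$ be the cost of the scheduled evaluations. Those with $r\le m$ or $k=*$ contribute at most $KB_m+B_\kappa\le Ca\eta^dH$. The others fall into three classes.

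- Those for which $k$ was lucky in round $r-d$ contribute at most $H$, by (d).
- Those with $b_r>H$ contribute at most $Ca\eta^dH$, by (10).
- The rest contribute at most $\sum_{k\ne*}\chi_k$, by (9).

With (e), this gives $M\le2\eta(1+\varepsilon)^3LH/d+Ca\eta^dH$.

Each shortlist is followed for fewer than $m$ rounds, and $|F_t|\le e^{-a/2}|G_t|+1$. For large $\alpha$, the shortlists therefore cost at most
$$Ce^{-a/2}\eta^dM+mB_\kappa\le\varepsilon M+Cda\eta^dH.$$
This proves (6).

**Step 5: choice of the period.** With $d=1$, (6) gives
$$\rho_{\rm P}\le\rho_{\rm P}^{\rm elim}\le2\eta(1+\varepsilon)^4L+C\ell.$$
This proves the upper bounds for elimination, and the bound on $\rho_{\rm P}$ when $\ell>L$.

If $x=L/\ell\ge1$, choose $d=\max\{1,\lfloor(1-\varepsilon)\log_\eta x\rfloor\}$. Then $d\le C\log L\le C\ell$, so $a\le C\ell$ and
$$da\eta^d\le CLx^{-\varepsilon}\log(2+x).$$
This is $O(L/\log(2+x))$, and it is $o(L/\log x)$ as $x\to\infty$. Substituting into (6) gives the stated order. Letting $x\to\infty$ and then $\varepsilon\to0$ gives the constant $2\eta\log\eta$. $\square$

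## Proof of Theorem 2

### Lower bounds

Suppose a policy has expected overhead $\rho$. We may increase $\rho$ so that $\rho\ge1$.

Take $\mu_1=-1/2$ and all other means zero. Some $i\ne1$ receives expected budget at most $4\rho$. Change $\mu_i$ to $-1$ and apply (2) to the event that $1$ is named. This gives $4\rho\ge\ell-2\log2$, so $\rho\ge c\ell$.

It remains to prove the bounds involving $S$. Since $S\le K$, we may assume $\rho\le(\eta-1)K/32$.

**Step 1: few evaluations are affordable during a tie.** Let $Q$ have $\mu_1=\mu_2=0$ and $\mu_k=1/2$ for $k\ge3$. For a round $r$ with $4\le B_r\le e^{2S}$, obtain $Q_r^\pm$ from $Q$ by setting $\mu_1=\pm B_r^{-1/2}$. Both instances belong to $\mathcal M_S$ and have $H\le B_r+4K$.

On the entries through round $r$, their likelihood ratios to $Q$ are $e^{\pm\xi-1/2}$ for a common variable $\xi$. The average of these ratios is at least $e^{-1/2}>1/2$ everywhere. Since $T_{r+1}$ is determined by these entries and the seed, $\mathbb E_QT_{r+1}\le2\rho(B_r+4K)$. Consequently
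$$\mathbb E_Q|A_{r+1}|\le\frac{2\rho}{\eta-1}+\frac{8\rho K}{b_{r+1}}.\tag{11}$$

**Step 2: some configuration is neglected for a long time.** Let $s$ be the first round with $b_s\ge4+128\rho/(\eta-1)$. Then
$$B_s\le C\rho,\qquad\sum_{r>s}8\rho K/b_r\le K/16.$$
Let $u$ be the last round with $B_u\le e^{2S}$. Since $e^{2S}\ge K^2$, we have $u>s$ for large $K$. Put
$$q=\Big\lfloor\frac{(\eta-1)K}{32\rho}\Big\rfloor\ge1.$$
Set $v=\min\{s+q,u\}$ for a general policy, and $v=u$ for an elimination policy.

Under $Q$, the expected number of distinct configurations evaluated in rounds $s+1,\dots,v$ is at most $K/8$. For a general policy, this follows by summing (11). For an elimination policy, they all lie in $A_{s+1}$, so one application of (11) suffices. Hence some $i\ge3$ is evaluated in these rounds with probability at most $1/4$.

**Step 3: the run continues beyond round $v$.** Let $E_0$ be the event that no evaluation occurs after round $v$. This event, and the answer or its absence on this event, are determined by the seed and the entries through round $v$.

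Split $E_0$ according to whether $1$ is named. The first part has probability at most $\delta$ under $Q_v^+$, and the second has probability at most $\delta$ under $Q_v^-$. By (1), $Q(E_0)\le2\sqrt{e\delta}\le1/2$.

Let $E$ be the event that $i$ is not evaluated in rounds $s+1,\dots,v$ and some evaluation occurs after round $v$. Then $Q(E)\ge1/4$, and $E$ depends on the entries of $i$ only through round $s$.

**Step 4: the neglected configuration is made best.** Obtain $Q'$ from $Q$ by setting $\mu_i=-1/2$. This instance lies in $\mathcal M_S$ and has $H\le4K$. By (1), $Q'(E)\ge e^{-B_s}/16$. On $E$ the cost is at least $b_{v+1}$, so
$$4K\rho\ge b_{v+1}e^{-C\rho}/16,\qquad\text{and hence}\qquad\log b_{v+1}\le C\rho+\log K.$$

If $v=u$, then $\log b_{v+1}\ge2S-C$. Together with $\log K\le S$, this gives $\rho\ge cS$. This case includes all elimination policies.

Otherwise $\log b_{v+1}\ge(q+1)\log\eta\ge cK/\rho$. Thus $cK\le C\rho^2+\rho\log K$, which gives $\rho\ge c\sqrt K$.

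### Upper bounds

Run Algorithm 2 with $D=\lceil\sqrt K+\ell\rceil$ and $a=\alpha D$, where $\alpha$ is a large constant depending on $\eta$. Let $\Delta$ be the smallest gap, and let $R$ be the first round with $5\beta_R<\Delta$. Then $b_R\Delta^2\le50\eta a$ and $R\le C(S+\log a)$. Define
$$\mathcal G=\{|Z_r^{(k)}|\le\sqrt{2a}\ \text{ for all }k\text{ and all }r\le R\}.$$
Since $S\le K\le D^2$, we have $P(\mathcal G^c)\le2K(R+1)e^{-a}\le\delta$ for large $\alpha$.

**Step 1: the active sets.** On $\mathcal G$, the best configuration is never removed. Each $k\ne*$ is removed no later than the first round with $5\beta_r<\Delta_k$. All intervals contain their means. Thus the algorithm stops by round $R$ and names $*$, and the evaluations of the sets $\mathcal I_r$ cost at most $CaH$.

On $\mathcal G$, a second-best configuration $k_2$ is not removed in any round with $b_r\Delta^2\le1$. Indeed, in such a round $\Delta\le\beta_r$, so $Y_r^{(k_2)}-Y_r^{(\zeta_r)}\le\Delta+2\beta_r\le3\beta_r$.

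**Step 2: early audits.** An audit in round $r$ costs at most $Db_r$. Call it *late* if $r$ is among the last $D$ rounds of its epoch, and *early* otherwise.

On $\mathcal G$, an early audit in round $r$ requires $Y_t^{(k)}\le Y_t^{(*)}$ for some $k\ne*$ and some $t\in\{r-2,r-1\}$. The expected cost of early audits on $\mathcal G$ is therefore at most
$$2D\sum_{k\ne*}\sum_{r\ge2}b_re^{-b_{r-2}\Delta_k^2/4}\le CDH.$$

**Step 3: late audits.** For large $K$ we have $\eta^D\ge50\eta a$, so $b_t\Delta^2\le1$ whenever $t\le R-D$.

Fix a round $r\le R$ among the last $D$ rounds of an epoch that starts in round $r_0$. The rounds $t=r_0+1,\dots,r_0+10D$ all satisfy $t\le R-D$. A late audit in round $r$ requires a block to be still pending. Hence it requires $\zeta_t\ne\zeta_{t-1}$ for fewer than $D$ of these $t$.

Suppose both $*$ and $k_2$ are active in such a round $t$. One of them differs from $\zeta_{t-1}$, and its mean is at most $\mu_{\zeta_{t-1}}+\Delta$. Conditionally on the past, it beats $\zeta_{t-1}$ with probability at least $\Phi(-1/\sqrt2)>1/5$, where $\Phi$ is the standard normal distribution function.

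Let $J_t=1$ if the run stopped before round $t$, or if one of $*,k_2$ is inactive in round $t$, or if $\zeta_t\ne\zeta_{t-1}$. Let $J_t=0$ otherwise. Then $\sum_tJ_t$ stochastically dominates a $\mathrm{Binomial}(10D,1/5)$ variable. On $\mathcal G$, a late audit in round $r$ implies $\sum_tJ_t<D$. By the Chernoff bound, this has probability at most $e^{-D/4}$.

The expected cost of late audits on $\mathcal G$ is thus at most $De^{-D/4}B_R\le CaH$.

**Step 4: the complement of $\mathcal G$.** Every configuration is evaluated in every completed epoch. At the end of round $R+24D+j$, with $j\ge0$, all latest observations therefore come from rounds in $(R+j,R+24D+j]$.

If all entries of these rounds are within $\beta_R$ of their means, the algorithm stops, since $4\beta_R<\Delta$. So it continues with probability at most $48DKe^{-a\eta^j}$. As round $r$ costs at most $Kb_r$,
$$\mathbb E[T\mathbb 1_{\mathcal G^c}]\le KB_{R+24D}P(\mathcal G^c)+\sum_{j\ge0}48DK^2b_{R+24D+j+1}e^{-a\eta^j}\le CK^2(R+D)\eta^{24D}e^{-a}b_R.$$
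For large $\alpha$, this is at most $b_R\le CaH$. Adding the four contributions gives $\rho_{\rm E}\le C(\ell+\sqrt K)$.

**Step 5: elimination.** Run Algorithm 2 without audits and with $a=\alpha(S+\ell)$. Force it to stop, with an arbitrary answer, if it has not stopped after the first round $R'$ with $5\beta_{R'}<e^{-S}$. This is an elimination policy, and $R'\ge R$.

Since $K\le e^S$, we again have $P(\mathcal G^c)\le\delta$ for large $\alpha$. Step 1 applies on $\mathcal G$, and for large $\alpha$,
$$\mathbb E[T\mathbb 1_{\mathcal G^c}]\le KB_{R'}P(\mathcal G^c)\le CK^2ae^{2S}(S+\log a)e^{-a}\le1.$$
Hence $\rho_{\rm E}\le\rho_{\rm E}^{\rm elim}\le C(\ell+S)$. $\square$

## References

A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

K. Balagopalan, T. N. Nguyen, Y. Zhao and K.-S. Jun. Fixing the loose brake: exponential-tailed stopping time in best arm identification. *ICML*, 2025.

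D. Baudry, E. Kaufmann and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*, 2020.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Annals of Statistics*, 48, 2020.

L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

S. Falkner, A. Klein and F. Hutter. BOHB: robust and efficient hyperparameter optimization at scale. *ICML*, 2018.

A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.

Y. Huang, Y. Li, H. Ye, Z. Li and Z. Zhang. An asymptotically optimal multi-armed bandit algorithm and hyperparameter optimization. arXiv:2007.05670, 2020.

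Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. On finding the largest mean among many. arXiv:1306.3917, 2013.

K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.

T. Jin, J. Shi, X. Xiao and E. Chen. Efficient pure exploration in adaptive round model. *NeurIPS*, 2019.

Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2018.

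S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

C. Tao, Q. Zhang and Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. *FOCS*, 2019.

J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
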